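# Temporal Patterns Generated From One Monotone Fading Trace Have Small Hierarchical Plans

Claude

*Autonomous unpublished manuscript*

***Abstract*—We compare associative chaining with hierarchical planning for networks whose short-term memory is one real-valued trace. At each step the trace selects one of $m$ threshold detectors, which emits a symbol and updates the trace. Each update is monotone and fading (it never enlarges differences), but is otherwise arbitrary. We prove that every sequence of length $N$ generated in this way has a hierarchical plan, or straight-line grammar, with $O(m^2\log^2N)$ chunks, whatever the precision of the trace. With $L\ge2$ equally spaced trace levels, $O(m\log L\log N)$ chunks suffice. Both bounds are attained up to powers of $\log N$, the second for $N^2\le L\le2^{\sqrt N}$. Conversely, a plan with $g$ chunks can be executed by $g$ detectors. For $L\ge N^2$, the number of detectors needed to store an arbitrary binary sequence is $\Theta(\sqrt N+N/\log L)$. A variant of the anticipation model, given shift registers of length $2N$, learns the output of any such network with $O(m^2\log^3N)$ mismatches. The bound on plans fails if monotonicity or fading is dropped, or if a second trace is added.**

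## I. Introduction

Speech, music and skilled movement all require a system to produce many components in the right order. Two explanations of this ability have long competed. 1) *Chaining.* What remains in memory of the preceding components triggers the next one. 2) *Hierarchy.* The sequence is stored as chunks built from smaller chunks, and is produced by unfolding them. Lashley [12] argued that chaining cannot account for complex behavior.

Let $S=p_1p_2\cdots p_N$ be a sequence of symbols, with $N\ge2$. A *subsequence* always means a contiguous part. A *plan* for $S$ is a list of chunks ending with $S$, in which each chunk is a single symbol or the concatenation of two earlier chunks. We write $g(S)$ for the least number of chunks in a plan. Some binary sequences need $\Omega(N/\log N)$ chunks, so a small plan is a strong structural property. Logarithms have base 2.

Wang and Yuwono [21], building on Wang and Arbib [20], defended chaining with their anticipation model. A decaying short-term memory (STM) holds recent components, detectors recognize contexts in it, and a failed anticipation lengthens a context. Their theorem allows as many detectors as the sequence has components. They concluded that remote associations and chunking take chaining beyond what Lashley considered. It remains to ask how far. Can a small chain do the work of a small hierarchy? Can it do anything that a small hierarchy cannot?

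We study these questions when STM is one graded trace with monotone fading updates. This class contains the trained anticipation model, leaky neurons [15], integrators, and traces that saturate or reset. Mathematically, it consists of the piecewise monotone, piecewise nonexpanding maps of the line.

The case in which different pieces have disjoint images is well understood. Such contractions have linear subsequence complexity and are closely related to interval exchanges [4], [17], and small grammars are available in that setting [5], [8]. Overlapping images, which let a network merge different histories, are much harder. They occur already for the interval translation maps of Boshernitzan and Kornfeld [3]. For those maps the number of possible words grows at most polynomially, with a degree depending on $m$, and connectivity between integer trace values can be decided efficiently [1]. Neither fact gives a small plan. We know of no earlier bound on plans that is polynomial in $m$ and $\log N$ for overlapping images, even for translations.

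This paper proves such a bound for arbitrary monotone fading updates. First, any run is reproduced by an integrator with a bounded number of integer levels. Second, a walk around the tree of all states of this integrator spells a highly repetitive word. Third, canceling the detours of the walk recovers the run. The first step is in the spirit of Parry's constant-slope models [16]. The walk is the device used by Lange, McKenzie and Tapp [11] to make computations reversible. The cancellation follows Lohrey's treatment of compressed words in free groups [13].

Section II describes the architecture, and Section III gives the definitions and a learning algorithm. Section IV proves the main theorem. Section V treats storage capacity, training, and the need for each assumption. Section VI discusses the results.

## II. Network Architecture

The network has one trace unit and a layer of $m$ detectors with increasing thresholds. Among the detectors whose thresholds are reached, the one with the highest threshold masks the others. Each detector therefore wins on an interval of trace values. The winner activates an output terminal and changes the trace, and the new trace selects the next winner.

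The network has no stack, clock or chunk units. Several detectors may activate the same terminal, so an observer need not be able to tell which one has won. No formula is prescribed for the change in the trace, and each detector may use its own nonlinear law.

## III. Model and Learning Algorithm

### A. Model Definition

A *trace network* with $m$ detectors partitions the real line into intervals $D_1,\dots,D_m$. Detector $i$ has a symbol $s_i$ and an update $F_i:D_i\to\mathbb R$. Each $F_i$ is *monotone* (nondecreasing or nonincreasing) and *fading*:

$$|F_i(x)-F_i(x')|\le|x-x'|\qquad(x,x'\in D_i).\tag{1}$$

A run from an initial value $x_1$ generates $S$ if

$$p_t=s_i,\qquad x_{t+1}=F_i(x_t)\qquad\text{whenever }x_t\in D_i.\tag{2}$$

The network is an *integrator* if every update has the form $F_i(x)=x+a_i$.

Let $\Delta$ be the least distance between distinct values among $x_1,\dots,x_N$. The *resolution* of the run is

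$$L=1+\frac{\max_t x_t-\min_t x_t}{\Delta},\tag{3}$$

with $L=1$ for a constant trace. A trace confined to $L$ equally spaced levels has resolution at most $L$.

### B. Hierarchical Plans

An *extended plan*, also called a collage system [7], permits two more kinds of chunk. A *power* repeats an earlier chunk any number of times. A *cut* takes a subsequence of an earlier chunk. Let $c(S)$ be the least number of chunks in an extended plan.

Let $d_\ell(S)$ count the distinct subsequences of length $\ell$, and put $\delta(S)=\max_\ell d_\ell(S)/\ell$. Then

$$\delta(S)\le c(S)\le g(S).\tag{4}$$

To see the first inequality, note that each symbol needs a chunk. A subsequence of length $\ell\ge2$ first appears across a junction of a concatenation or a power, and each such chunk introduces at most $\ell-1$ of them.

We use two published results.

*Fact 1* [8]: Every nonempty sequence $W$ has an extended plan without cuts that has $O(\delta(W)\log(2|W|))$ chunks.

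*Fact 2* [18]: In a height-balanced (AVL) plan, the concatenation of two chunks, or a subsequence of a chunk, can be added with $O(\log\Lambda)$ new chunks while preserving balance. Here $\Lambda\ge2$ bounds the lengths involved.

A power can be obtained by repeated doubling, at one balanced chunk per doubling, followed by a cut. By Fact 2, an extended plan with $c$ chunks of length at most $\Lambda$ thus yields a plan with $O(c\log\Lambda)$ chunks.

### C. Learning Algorithm

The learner observes only the symbols. It keeps them in shift registers, which are filled with blanks at the start of each presentation of $S$, called a *sweep*. Each of its detectors stores a context and an anticipated symbol. The detector with the longest context matching the end of the history wins. Initially there is one detector, with the empty context and an arbitrary anticipation.

When a winner with context length $\ell$ anticipates wrongly, two changes follow.

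1. The winner replaces its anticipation by the symbol that occurred.
2. A new detector is committed to the $\max(1,2\ell)$ components preceding that symbol, and also anticipates it.

The first change is the one-shot rule of [21]. The second replaces their context expansion by geometric growth, as in the branch predictor of Seznec and Michaud [19].

### D. Examples

A trained anticipation model also follows the longest stored context that matches its history [21, Proposition 1 and Corollary 1]. Number the symbols $1,\dots,\sigma$, and let $x_t=0.p_{t-1}p_{t-2}\cdots p_1$ in base $\sigma+1$. A context matches exactly when $x_t$ lies in a certain interval. The endpoints for $m$ contexts divide the line into at most $2m+1$ intervals, on each of which the winner is constant. Emitting $p$ changes $x$ to $(p+x)/(\sigma+1)$, and intervals with no matching context can emit $p_1$. The model is therefore simulated by a trace network with at most $2m+1$ detectors.

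For an example with overlapping images, let one detector emit $A$ and subtract 2 on $\{4,5\}$. Let another emit $B$ and subtract 4 on $\{6,7\}$. Both map onto $\{2,3\}$, so the network reads one bit of the trace and then erases it. Section V-A shows how much storage this operation provides.

## IV. Analysis of the Model

Fix a run of resolution $L$ that generates $S$ with $m$ detectors, and put

$$R=\min\{2L,\;N^{2m+2}\}.\tag{5}$$

Four propositions lead from the run to a plan, and a fifth gives the converse. A constant trace generates a power of one symbol, for which all our conclusions are immediate. We exclude this case.

We first remove decreasing updates. Translate the trace so that its least value in the run is $\Delta/2$. Replace $x_t$ by $\epsilon_tx_t$, where $\epsilon_1=1$ and the sign changes after each use of an update that is not nondecreasing. The positive parts of the $D_i$ and their mirror images give at most $2m$ intervals. On each, the symbol is constant and the new update is nondecreasing and fading. Distinct trace values are at least $\Delta$ apart, and their range is at most $(2L-1)\Delta$. From now on, $x_t$ denotes this run.

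Let $n\le N$ be maximal such that $x_1,\dots,x_n$ are distinct. Then $n\ge2$. If $n<N$, we have $x_{n+1}=x_s$ for some $s\le n$, and the run repeats from there.

Arrange these $n$ points in increasing order. Let $x_n$ form a group by itself. Divide the other points into maximal groups of consecutive points with the same winner, and number these groups $1,\dots,k$. Then $k\le2m+1$.

A *gap* is the open interval between two consecutive points. It is *inner* if its endpoints belong to one group, and *outer* otherwise. There are exactly $k$ outer gaps. For an inner gap $(x_i,x_j)$, monotonicity and distinctness give $x_{i+1}<x_{j+1}$. We say that it *covers* the gaps between $x_{i+1}$ and $x_{j+1}$. Outer gaps cover nothing.

*Proposition 1:* The covering relation has no cycle.

*Proof:* By (1), the gaps covered by a gap have total length at most its own. All gaps on a cycle would therefore have the same length, and each would cover exactly one gap. The time index of the left endpoint would then increase by one at every step around the cycle, which is impossible. Q.E.D.

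*Proposition 2:* There are an integer $M\le R$, distinct integers $y_1,\dots,y_n\in[1,M]$, and integers $a_1,\dots,a_k$ with the following properties.

(a) The set $\{1,\dots,M\}$ is partitioned into $\{y_n\}$ and integer intervals $I_1,\dots,I_k$. We have $y_t\in I_j$ exactly when $x_t$ belongs to group $j$.

(b) The map $F(y)=y+a_j$ on $I_j$ satisfies $F(y_t)=y_{t+1}$ for $t<n$.

(c) From every integer in $[1,M]$, iteration of $F$ reaches $y_n$ in fewer than $2n$ steps.

*Proof:* Give each gap $\gamma$ a new length

$$\nu(\gamma)=\begin{cases}1&\text{if $\gamma$ is outer,}\\[2pt] \sum_{\gamma'\text{ covered by }\gamma}\nu(\gamma')&\text{if $\gamma$ is inner.}\end{cases}\tag{6}$$

By Proposition 1, this defines positive integers. Let $y_t$ be 1 plus the sum of $\nu$ over the gaps to the left of $x_t$, and let $M=\max_t y_t$. Let $I_j$ be the integer interval spanned by the new positions of group $j$. Outer gaps have new length 1, so (a) holds.

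For an inner gap $(x_i,x_j)$, equation (6) says that $y_j-y_i=y_{j+1}-y_{i+1}$. Hence $y_{t+1}-y_t$ is constant on each numbered group. This defines the $a_j$ and proves (b).

An integer other than the $y_t$ lies strictly inside an inner gap. Its image is either some $y_t$ or lies strictly inside a covered gap. No gap can recur, so some $y_t$ is reached within $n-1$ steps. This proves (c).

It remains to bound $M$. Induction along the covering relation, using (1), gives $\nu(\gamma)\le|\gamma|/\Delta$, where $|\gamma|$ is the original length. Summing over the gaps gives $M\le2L$.

For the other bound, each outer gap $(x_i,x_j)$ gives an equation $y_j-y_i=1$. Up to sign, its left side is a sum of $|j-i|$ shifts. We obtain $k$ linear equations in $a_1,\dots,a_k$, with integer coefficients and absolute row sums at most $n-1$.

This system is nonsingular. Let $a'$ solve the homogeneous system. Define $y'_1=0$ and $y'_{t+1}=y'_t+a'_j$ when $x_t$ is in group $j$. The differences of $y'$ across the gaps vanish on outer gaps. By telescoping, they obey the sum rule in (6) on inner gaps. By Proposition 1 they all vanish. Thus $y'$ is constant, and $a'=0$ because every group is nonempty.

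The determinant of the system is therefore a nonzero integer. Replacing a column by ones leaves absolute row sums at most $n$, and hence gives a determinant of absolute value at most $n^k$. Cramer's rule yields $|a_j|\le n^k$, so

$$M\le1+(n-1)n^k\le N^{2m+2}.$$

Q.E.D.

Give $y_n$ a detector of its own, with shift $y_s-y_n$ if the run repeats. We obtain a normal form in which the fading laws have disappeared.

*Corollary 1:* $S$ is generated by an integrator with at most $2m+2$ detectors whose trace takes integer values in $[1,R]$.

By Proposition 2(c), the edges joining $y$ to $F(y)$, for $y\ne y_n$, form a tree on $\{1,\dots,M\}$. Its root is $y_n$, and its depth is less than $2n$.

We label the two directions of its edges by $2k$ *ports*. Port $j$ is available on $K_j=I_j$ and moves by $a_j$. Its inverse $\bar j$ is available on $K_{\bar j}=I_j+a_j$ and moves by $a_{\bar j}=-a_j$. A *dart* is a pair $(e,y)$ with $y\in K_e$. Darts correspond exactly to directed edges of the tree.

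Fix a cyclic order of the ports, and define

$$\Phi(e,y)=(e',\,y+a_e),\tag{7}$$

where $e'$ is the first port after $\bar e$ that is available at $y+a_e$. If there is no other, $e'=\bar e$. This is the usual walk around a plane tree. The map $\Phi$ permutes all darts in one cycle, as follows by induction on removing a leaf.

Start at a dart at $y_1$ and walk until the root is first reached. Let $E$ be the sequence of ports used. Then $|E|<2M$.

*Proposition 3:* $\delta(E)\le6k$.

*Proof:* List the darts by port, and within each port by increasing position. Call $(e,y)$ *regular* if $y+1\in K_e$ and the images of $(e,y)$ and $(e,y+1)$ have the same port. The two images are then again consecutive in the list.

There are $2k$ darts with $y+1\notin K_e$. Consider any other irregular dart, and put $z=y+a_e$. Port $\bar e$ is available at both $z$ and $z+1$, but is followed there by different ports. Let $f$ be the one met first after $\bar e$ in the cyclic order. Then $f$ is available at exactly one of $z$ and $z+1$. No port strictly between $\bar e$ and $f$ is available at either.

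The pair $(f,z)$ therefore determines $\bar e$, as the nearest port before $f$ that is available at both positions. Hence it determines the dart. Since $K_f$ is an interval, each $f$ admits at most two values of $z$. In total there are at most $2k+4k=6k$ irregular darts.

If $u,\Phi u,\dots,\Phi^{\ell-1}u$ are all regular, the walks from $u$ and from the next dart in the list spell the same word of length $\ell$. Because $\Phi$ is a permutation, this condition fails for at most $6k\ell$ darts, among them the last in the list. The list thus splits into at most $6k\ell$ blocks, each spelling one word. Q.E.D.

*Proposition 4:* The sequence $p_1\cdots p_{n-1}$ has an extended plan with $O(k\log M)$ chunks, each of length at most $4n$.

*Proof:* For a sequence $W$ of ports, let $[W]$ be its free reduction, obtained by deleting adjacent inverse ports until none remain. Write $W^{-1}$ for $W$ reversed with every port inverted.

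Along a walk, a deletion removes a step and its immediate reversal. In a tree, what finally remains is the unique simple path between the endpoints. Consequently $[E]$ lists the groups of $x_1,\dots,x_{n-1}$. Also, $[W]$ has length at most $4n$ for every subsequence $W$ of $E$.

By Proposition 3 and Fact 1, $E$ has an extended plan without cuts that has $O(k\log M)$ chunks. Discard unused chunks, so that each is a subsequence of $E$. We construct $[X]$ for each chunk $X$ in turn, omitting empty words.

1. If $X$ is a port, then $[X]=X$.
2. If $X=YZ$, write $[Y]=UV$ and $[Z]=V^{-1}W$ with $V$ as long as possible. Then $[X]=UW$. This takes two cuts and one concatenation.
3. If $X=Y^t$, write $[Y]=UVU^{-1}$, where the first and last ports of $V$ are not inverse to each other. Then $[X]=UV^tU^{-1}$. This takes three cuts, one power and two concatenations.

Every new chunk is a subsequence of some $[X]$, and so has length at most $4n$. Finally, replace port $j$ by the symbol of group $j$, and each $\bar j$ by an arbitrary symbol. Q.E.D.

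The converse is a finite form of the classical passage from cutting and stacking to interval exchanges [2].

*Proposition 5:* Every sequence $S$ is generated by an integrator with at most $g(S)$ detectors, at resolution $N$.

*Proof:* Unfold a smallest plan into its parse tree. Order the occurrences of each chunk, working down from $S$. Occurrences are grouped by their parent chunk and by whether they are left or right children. The groups are placed in any order, and each group inherits the order of its parents.

List the leaves one single-symbol chunk at a time, in these orders. Let $x_t$ be the rank of leaf $t$ in this list.

For every chunk, the last leaves of its occurrences, taken in order, have consecutive increasing ranks. This is true for single symbols. It passes from $Z$ to $X=YZ$, because the right children of the occurrences of $X$ form one ordered group of occurrences of $Z$. The same argument applies to first leaves.

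Thus, for $X=YZ$, the last leaves of the left children occupy an interval of ranks. They carry the same symbol, and their successors in $S$ occupy another interval in the same order. One detector with a constant shift handles all of them.

Every leaf except the last lies just before the junction of exactly one node, so these intervals are disjoint and contain every rank except $x_N$. One more detector handles $x_N$. Since at least one chunk is a single symbol, the total is at most $g(S)$. Q.E.D.

We can now state the main result.

*Theorem 1:* Suppose a network with one trace and $m$ detectors with monotone fading updates generates $S$, of length $N\ge2$, at resolution $L$. With $R$ as in (5),

$$c(S)=O(m\log R),\qquad g(S)=O(m\log R\,\log N).\tag{8}$$

In particular, $g(S)=O(m^2\log^2N)$ at every resolution. The constants are absolute. Conversely, every $S$ is generated by such a network with at most $g(S)$ detectors, at resolution $N$.

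*Proof:* Append $p_n$ to the extended plan of Proposition 4. If $n<N$, then $S$ is a prefix of $p_1\cdots p_n(p_s\cdots p_n)^t$. For the least suitable $t$, this word has length at most $2N$. Two cuts, a power and a concatenation complete the extended plan.

Since $k\le2m+1$ and $M\le R$, this proves the first bound. All chunks have length at most $4N$, so Fact 2 gives the second. The converse is Proposition 5. Q.E.D.

## V. Other Model Properties

### A. Storage Capacity

A real-valued trace, or a nonlinear update, can contain unlimited information. The next theorem determines how much of it the network can turn into behavior.

*Theorem 2:* Let $N\ge4$ and $N^2\le L\le\infty$. Let $m^*$ be the least number such that every binary sequence of length $N$ is generated by a trace network with $m^*$ detectors at resolution at most $L$. Then

$$m^*=\Theta\!\left(\sqrt N+\frac{N}{\log L}\right).\tag{9}$$

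*Proof:* For the upper bound we extract bits from stored numbers, a device familiar from [9]. Put

$$q=\min\{\lceil\sqrt N\rceil,\ \lfloor\log(L/N)\rfloor-1\}.$$

Divide the sequence into $J=\lceil N/q\rceil$ blocks of length at most $q$, numbered $0,\dots,J-1$. When the part $w$ of block $i$ remains to be emitted, let the trace be $J\langle1w\rangle+i$. Here $\langle1w\rangle$ is the integer with binary expansion $1w$.

If $w$ has length $\ell\ge2$ and first bit $b$, the trace lies in

$$\big[J(2+b)2^{\ell-1},\;J(3+b)2^{\ell-1}\big).$$

One detector on this interval emits $b$ and subtracts $J(1+b)2^{\ell-1}$. If $|w|=1$, the trace lies in $[2J,4J)$ and identifies the block. A separate detector for each block emits its last bit and shifts to the initial value of the next block.

All trace values are positive integers below $J2^{q+1}\le L$. The number of detectors is at most $2q+J$. This is $O(\sqrt N+N/\log L)$, because $\log(L/N)\ge\frac12\log L$.

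For the lower bound, put $h=2m^*+2$. By Corollary 1, all $2^N$ sequences are generated by integrators with $h$ detectors, some possibly unused. For finite $L$, their thresholds, shifts and initial values can be taken to be integers of size $O(L)$. There are $L^{O(h)}$ choices, so $h=\Omega(N/\log L)$.

For a bound independent of $L$, divide the run into at most $h$ segments of length at most $v=\lceil N/h\rceil$. Treat their initial values $z_i$, the shifts $a_j$ and the thresholds $\theta_j$ as $3h$ real variables. The signs of the linear forms

$$z_i+\sum_{r=1}^h n_ra_r-\theta_j,\qquad n_r\in\mathbb Z_{\ge0},\quad\sum_r n_r\le v,$$

determine every winner, by induction within each segment. The number $H$ of these forms satisfies

$$H\le h^2\binom{v+h}{h}\le h^2(3+3v/h)^h.$$

The standard count of faces of a hyperplane arrangement gives at most $(2H+1)^{3h}$ sign patterns. There are $2^h$ assignments of output symbols. Hence

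$$N\le h+3h\log(2H+1)=O\big(h^2\log(2+N/h^2)\big).$$

This forces $N/h^2=O(1)$. Q.E.D.

Theorem 2 also shows that Theorem 1 is nearly sharp. A binary de Bruijn sequence of length $N=2^\ell+\ell-1$ has $d_\ell=2^\ell$, so $c(S)=\Omega(N/\log N)$ by (4). It can be generated with $m=O(\sqrt N)$ detectors, and then

$$g(S)\ge c(S)=\Omega(m^2/\log N).$$

For $N^2\le L\le2^{\sqrt N}$, it can be generated at resolution at most $L$ with $m=O(N/\log L)$ detectors, and then $c(S)=\Omega(m\log L/\log N)$.

### B. Efficiency of Training

The structure found in Theorem 1 makes the output learnable without access to the trace. For example, Kosoy's predictor makes $O(g(S)\log N)$ mistakes [10]. We show that context detectors alone achieve a comparable guarantee. The counting argument adapts one of Kempa and Kociumaka [6].

*Theorem 3:* Under the assumptions of Theorem 1, the algorithm of Section III-C makes $O(m\log R\log^2N)$ mismatches over any number of sweeps of $S$. In particular, it makes $O(m^2\log^3N)$. It commits one detector per mismatch, and all its contexts are shorter than $2N$.

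*Proof:* Write $\delta=\delta(S)$. By (4) and (8), it suffices to prove the bound $O(\delta\log^2N)$. Regard $p_t$ as a blank for $t\notin[1,N]$.

A context of length at least $N$ identifies its position and never causes a mismatch. All contexts are therefore shorter than $2N$. The empty context causes at most $d_1(S)+1\le\delta+1$ mismatches, since each commits a new context of length one.

Fix a power of two $\ell<N$. Call $p_{t-2\ell}\cdots p_t$ the *window* at $t$. Let $T$ consist of the first positions in $[1,N]$ of the distinct windows, and put

$$U=\{t-s:\ t\in T,\ 0\le s<\ell\}.$$

For all but at most $4\ell$ members $u$ of $U$, the word $p_{u-2\ell}\cdots p_{u+\ell-1}$ lies inside $S$. It contains the first occurrence of a window, so it is itself a first occurrence. Thus $|U|\le d_{3\ell}(S)+4\ell\le7\delta\ell$. Also $|U|\le2N$.

For a word $w$ of length $s<\ell$, let $f_s(w)$ be a symbol $b$ maximizing the number of $u\in U$ at which $wb$ begins. Fix $u\in U$ and increase $s$. Whenever

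$$f_s(p_u\cdots p_{u+s-1})\ne p_{u+s},$$

the number of members of $U$ that still agree with $u$ is at least halved. This happens for at most $\log|U|$ values of $s$.

For every $t\in T$ and $s<\ell$, the position $t-s$ belongs to $U$. By averaging, there is an $s$ for which $f_s$ errs at no more than

$$|U|\log|U|/\ell\le7\delta\log(2N)$$

positions of $T$. Call their windows *bad*.

A detector of length $\ell$ has its anticipation written when it is committed and at each of its mismatches. Successive writes use different symbols, whereas the value of $f_s$ is fixed by its context. Hence one of any two successive writes occurs at a bad window.

A given window causes at most one commitment of length $\ell$. It also causes at most one mismatch of length $\ell$, since afterwards a longer detector masks the winner. Each write belongs to at most two successive pairs. There are consequently at most $28\delta\log(2N)$ mismatches at this length. Summing over the $O(\log N)$ lengths completes the proof. Q.E.D.

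Some sweep must therefore be free of mismatches, and after it the learner generates $S$ from its own anticipations.

The factor $m^2$ cannot be avoided. Every deterministic learner errs at every component of some binary sequence of length $N$, and by Theorem 2 that sequence is generated by $O(\sqrt N)$ detectors.

### C. Role of the Assumptions

The bound $g(S)=O(m^2\log^2N)$ fails if any one of the three restrictions on STM is removed.

*Without fading.* For any binary $S$, let $x_t$ be the lexicographic rank of $p_t\cdots p_N$ among the suffixes of $S$, with rank 0 for the empty suffix. One threshold identifies $p_t$. Deleting a common first symbol preserves order, so the two updates can be interpolated monotonically. Two detectors thus generate every binary sequence at resolution $N$.

*Without monotonicity.* Let $x_t=\pm3^{-t}$, with the sign given by $p_t$. For $s<t$ with $p_s=p_t$,

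$$|x_{s+1}-x_{t+1}|\le\tfrac49\,3^{-s}<|x_s-x_t|.$$

Linear interpolation gives two fading updates. Again, two detectors generate every binary sequence.

*With two traces.* Start from $(x,y)=(0,1)$. If $x<y$, emit $A$ and increase $x$ by one. Otherwise emit $B$, reset $x$ to zero, and increase $y$ by one. These two detectors generate $ABA^2B\cdots A^qB$, and each update is monotone and fading in each trace.

In any plan, each word $BA^iB$ with $2\le i\le q$ first appears across the junction of a concatenation. That junction determines $i$. Hence $g(S)\ge q-1=\Omega(\sqrt N)$.

## VI. General Discussion

For one monotone fading trace, chaining and hierarchy describe nearly the same sequences at nearly the same cost. At resolution between $N$ and a fixed power of $N$, the least numbers of detectors and of chunks differ by a factor of $O(\log^2N)$. Unlimited precision gives chaining a quadratic advantage and no more, up to logarithmic factors.

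This bears on both sides of Lashley's argument. Hierarchical structure in a fixed sequence does not establish a hierarchical mechanism, since a flat chain can execute the same plan. Yet a small chain of this kind cannot escape hierarchical structure, however its fading laws are chosen.

The equivalence depends on STM being one-dimensional. Two traces already break it, and a single threshold unit reading a long register with unrestricted weights can simulate threshold circuits [14]. Our results also concern fixed sequences generated without noise. They do not address the production of novel sequences from a syntax.

Two questions remain within the model. The upper and lower bounds on plans differ by powers of $\log N$, and the exact order is not determined here. Also, the learner of Theorem 3 uses long shift registers. We do not know whether a local rule can learn a nearly smallest network while itself keeping only one trace.
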